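\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\xd}{x^{\diamond}}
\newcommand{\one}{\boldsymbol{1}_m}

\begin{document}

\title{A Short Convergence Proof for Distributed Stackelberg Equilibrium Seeking with a Clustered Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Stackelberg game with a clustered information structure, each leader hears only from its own followers and its neighboring leaders. Chen and Yi proposed an equilibrium seeking algorithm for such games, with three warm-started inner loops. Their main theorem asserts convergence with diminishing step sizes, provided that the inner loops are long enough. It concerns smooth costs, strongly convex unconstrained followers, a connected network, compact convex leader sets and a strictly monotone pseudo-gradient. We give a short, self-contained proof of this theorem, after correcting one constant in an inner step-size bound; an example shows that the correction is needed. The proof rests on one scalar inequality for the estimation error. It shows that one iteration of each inner loop is enough, and that the leaders' step sizes need only tend to zero and have an infinite sum. For a strongly monotone and Lipschitz pseudo-gradient, the same inequality gives linear convergence with a sufficiently small constant step size.
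\end{abstract}

\section{Introduction}
Multi-leader multi-follower (MLMF) games describe hierarchical competition in systems such as power grids and cellular networks. The leaders act first and the followers respond optimally. To move toward a Stackelberg equilibrium (SE), a leader must know how this response varies with its own decision. In a large network that knowledge is spread over many clusters of followers.

Chen and Yi \cite{CY} estimate it with three inner loops, which compute the followers' responses, compute the sensitivities of these responses, and spread the sensitivities by consensus. Their main result \cite[Theorem 1]{CY} is convergence to the SE under strict monotonicity. Their proof, the only one we know, adds the three squared inner errors and estimates the couplings through eight auxiliary constants. It then makes the loops long enough for the sum to contract, derives a decay rate, and applies a quasi-Fej\'er lemma that requires summable perturbations.

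Short inner loops are well understood in bilevel optimization, where there is one leader. Ji \emph{et al.} \cite{JLLY} control two warm-started errors jointly. Suonper\"a and Valkonen \cite{SV} and Li \emph{et al.} \cite{LPCW} prove linear convergence of single-loop methods. The closest work to our error estimate is that of Dizon and Valkonen: our recursions \eqref{three} are tracking inequalities of the form in \cite[Assumption 3.2]{DV}, with a third level for consensus. The principle that a fast iteration follows a slowly moving parameter is the two-time-scale idea \cite{Borkar}.

For the leaders' iteration we borrow Minty's form of a variational inequality \cite{Minty}, Bruck's weighted averages \cite{Bruck}, and the trapping argument familiar from subgradient methods \cite{Shor}. Kha and Khanh \cite{KK} dispense with square-summable steps for an exactly evaluated, strongly pseudomonotone operator on a bounded set. We take ideas from these works, but invoke no result from them or from \cite{CY}.

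This paper makes two contributions.
\begin{enumerate}
\item We give a short proof of \cite[Theorem 1]{CY}, under its smoothness, convexity, compactness, connectivity and strict monotonicity hypotheses, with the step-size correction of Remark \ref{rem:compare}. Two observations remove most of the work. First, each inner loop feeds only the next one, so a weighted sum of the \emph{unsquared} errors contracts for any loop lengths. Second, strict monotonicity on a compact set overcomes any error that \emph{tends to zero}, so no rate is needed. As a result, the lower bounds on the loop lengths disappear, as do the monotonicity and square summability of the steps.
\item As a by-product, we obtain linear convergence for small constant steps when the pseudo-gradient is strongly monotone and Lipschitz. This is a counterpart of \cite[Theorem 2]{CY} with a different step-size threshold.
\end{enumerate}

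Sections \ref{sec:problem} and \ref{sec:alg} recall the game and the algorithm. Section \ref{sec:main} states the results, Section \ref{sec:example} gives the example behind the correction, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection{Notation and Preliminaries}
For a vector, a matrix or a tuple of matrices, $\|\cdot\|$ is the square root of the sum of the squared entries. Multiplying by a matrix $A$, on either side, multiplies this norm by at most the spectral norm of $A$. We write $\col$ for stacking, $\diag$ for a block diagonal matrix, $\one$ for the all-ones vector, and $\one\otimes Z$ for $m$ copies of $Z$. The projection $\Pi_\Omega$ onto a closed convex set $\Omega$ is nonexpansive, and $\langle u-\Pi_\Omega(u),z-\Pi_\Omega(u)\rangle\le0$ for all $z\in\Omega$.

\section{Problem Formulation}\label{sec:problem}
\subsection{MLMF Stackelberg Games}
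Leader $j\in\mathcal I_L=\{1,\dots,m\}$ chooses $x^j\in\Omega_j\subseteq\mathbb R^{q_j}$, and follower $i\in\mathcal I_F=\{m+1,\dots,m+N\}$ chooses $y^i\in\mathbb R^{p_i}$. The joint decisions are $x\in\Omega=\prod_j\Omega_j$ and $y\in\mathbb R^p$. The costs are $\theta^j(x,y)$ and $s^i(y^i,x)$, respectively.

\begin{assumption}\label{a1}
Each $\Omega_j$ is nonempty, closed and convex. Each $\theta^j$ is continuously differentiable in $(x^j,y)$. Each $s^i$ is twice continuously differentiable on $\mathbb R^{p_i}\times\Omega$ and $\mu$-strongly convex in $y^i$.
\end{assumption}

\begin{assumption}\label{a2}
On $\Omega\times\mathbb R^p$ we have $\|\nabla_y\theta^j\|\le\ell_{\theta,0}$, and $\nabla_{x^j}\theta^j$ and $\nabla_y\theta^j$ are $\ell_{\theta,1}$-Lipschitz in $y$. The maps $\nabla s^i$ and $\nabla^2s^i$ are Lipschitz on $\mathbb R^{p_i}\times\Omega$, with constants $\ell_{s,1}$ and $\ell_{s,2}$.
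\end{assumption}

Let $L$ be the supremum of the eigenvalues of all the Hessians $\nabla^2_{y^i}s^i$, so that $\mu\le L\le\ell_{s,1}$. Let $y^{i,*}(x)$ be the minimizer of $s^i(\cdot,x)$, and put $y^*(x)=\col((y^{i,*}(x))_{i\in\mathcal I_F})$. The leaders' reduced costs and their pseudo-gradient are
\[
\Phi^j(x)=\theta^j(x,y^*(x)),\qquad \Psi^j=\nabla_{x^j}\Phi^j,\qquad \Psi=\col((\Psi^j)_{j\in\mathcal I_L}).
\]

\begin{definition}
A pair $(\xd,y^\diamond)\in\Omega\times\mathbb R^p$ is an SE if $y^\diamond=y^*(\xd)$ and, for every $j$, $\Phi^j(\xd)\le\Phi^j(z)$ whenever $z\in\Omega$ differs from $\xd$ only in block $j$.
\end{definition}

\subsection{Networked MLMF Stackelberg Games}
The followers are partitioned into clusters $\mathcal P_1,\dots,\mathcal P_m$ and numbered cluster by cluster. All decisions are observable, but only leader $h$ receives derivatives from $\mathcal P_h$. The leaders exchange estimates with weights $W=[w^{jg}]$.

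\begin{assumption}\label{a3}
The matrix $W$ is symmetric and nonnegative, $W\one=\one$, and $w^{jj}>0$ for all $j$. The graph with edges $\{(j,g):w^{jg}>0\}$ is connected.
\end{assumption}

\section{The Algorithm}\label{sec:alg}
\subsection{Implicit Differentiation}
The second-order data of cluster $h$ at $(y,x)$ are
\begin{gather*}
J^j_h=\diag\big((\nabla_{x^j}\nabla_{y^i}s^i)_{i\in\mathcal P_h}\big),\qquad
J_h=\diag\big((J_h^j)_{j\in\mathcal I_L}\big),\\
H_h=I_m\otimes\diag\big((\nabla^2_{y^i}s^i)_{i\in\mathcal P_h}\big).
\end{gather*}
Define the tuples $S(y,x)=(J_hH_h^{-1})_{h\in\mathcal I_L}$ and $Z^*(x)=S(y^*(x),x)$.

From a tuple $Z=(Z_h)_h$ of this size, leader $j$ extracts a matrix $\mathcal R^j(Z)\in\mathbb R^{q_j\times p}$. It takes the $j$th diagonal block of each $Z_h$, adds the $|\mathcal P_h|$ block rows of that block, and places the sums side by side. The map $\mathcal R^j$ is linear, and the $i$th block of $\mathcal R^j(S)$ is $\nabla_{x^j}\nabla_{y^i}s^i\,(\nabla^2_{y^i}s^i)^{-1}$. Implicit differentiation of $\nabla_{y^i}s^i(y^{i,*}(x),x)=0$ therefore gives $\nabla_{x^j}y^*(x)=-\mathcal R^j(Z^*(x))$, and
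\begin{equation}\label{hyper}
\Psi^j(x)=\nabla_{x^j}\theta^j(x,y^*(x))-\mathcal R^j(Z^*(x))\,\nabla_y\theta^j(x,y^*(x)).
\end{equation}

By Assumptions \ref{a1} and \ref{a2} and the identity $H^{-1}-\bar H^{-1}=H^{-1}(\bar H-H)\bar H^{-1}$, the maps $J_h$ and $H_h^{-1}$ are bounded and Lipschitz. Hence so is $S$. Thus $y^*$ has a bounded derivative on the convex set $\Omega$, and
\begin{equation}\label{regular}
y^*\text{ is Lipschitz},\qquad S\text{ and }Z^*\text{ are bounded and Lipschitz}.
\end{equation}

\subsection{The Four Updates}
Algorithm \ref{alg} is the algorithm of \cite{CY}. Leader $h$ computes the component $Z_h$, and leader $j$ keeps an estimate $\hat Z^j=(\hat Z^j_h)_h$ of the whole tuple $Z$. We write $\hat Z=(\hat Z^j)_j$. Our $y_k$, $Z_k$, $\hat Z_k$ are called $y_{T,k}$, $Z_{D,k}$, $\hat Z_{B,k}$ in \cite{CY}.

\begin{algorithm}[htbp]
\caption{Distributed SE seeking \cite{CY}}\label{alg}
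Choose $x_0\in\Omega$ and arbitrary initial values of $y$, $Z$, $\hat Z$. For $k=0,1,\dots$, perform the following updates for all $i$, $j$, $h$. Each inner loop starts from its previous output.

\medskip
\textbf{Q1.} Obtain $y_k$ by $T$ iterations of
\[y^i\leftarrow y^i-\alpha\nabla_{y^i}s^i(y^i,x_k).\]
\textbf{Q2.} Obtain $Z_k=(Z_{h,k})_h$ by $D$ iterations of
\[Z_h\leftarrow Z_h-\gamma\big(Z_hH_h(y_k,x_k)-J_h(y_k,x_k)\big).\]
\textbf{Q3.} Obtain $\hat Z_k$ by $B$ synchronous iterations of
\[\hat Z^j_h\leftarrow\sum_{g\in\mathcal I_L}w^{jg}\hat Z^g_h+\xi^j_hw^{jh}\big(Z_{h,k}-\hat Z^j_h\big).\]
\textbf{Q4.} Set
\[\hat\Psi^j_k=\nabla_{x^j}\theta^j(x_k,y_k)-\mathcal R^j(\hat Z^j_k)\nabla_y\theta^j(x_k,y_k),\qquad
x^j_{k+1}=\Pi_{\Omega_j}\big(x^j_k-\beta_k\hat\Psi^j_k\big).\]
\end{algorithm}

With $\hat\Psi_k=\col((\hat\Psi^j_k)_j)$, the last update reads $x_{k+1}=\Pi_\Omega(x_k-\beta_k\hat\Psi_k)$. Our conditions on the inner parameters are
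\begin{equation}\label{param}
0<\alpha,\gamma<2/L,\qquad \xi^j_h>0,\qquad \xi^j_hw^{jh}<w^{jj},\qquad T,D,B\ge1.
\end{equation}

\section{Main Results}\label{sec:main}
We first give a test for equilibrium, then bound the estimation error, and finally state the convergence theorems. Recall that $\Psi$ is strictly monotone if $\langle\Psi(x)-\Psi(z),x-z\rangle>0$ for all distinct $x,z\in\Omega$.

\begin{lemma}[Equilibrium test]\label{lem:minty}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\Psi$ be strictly monotone. Suppose that $\xd\in\Omega$ satisfies
\begin{equation}\label{minty}
\langle\Psi(z),z-\xd\rangle\ge0\qquad\text{for all }z\in\Omega.
\end{equation}
Then the inequality is strict for $z\ne\xd$, and $(\xd,y^*(\xd))$ is the unique SE.
\end{lemma}
\par\textit{Proof:} Given in Appendix A.\hfill$\blacksquare$

\subsection{Approximation Analysis}
Write $\delta_k=\|x_k-x_{k-1}\|$ for the length of the leaders' last move.

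\begin{lemma}[Inner contractions]\label{lem:inner}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{param} hold. There is $\sigma\in(0,1)$, depending only on $\mu,L,\alpha,\gamma,W$ and the $\xi^j_h$, with the following property. At outer iteration $k$, every iteration of Q1, Q2 and Q3 multiplies the distance to $y^*(x_k)$, $S(y_k,x_k)$ and $\one\otimes Z_k$, respectively, by at most $\sigma$.
\end{lemma}
\par\textit{Proof:} Given in Appendix B.\hfill$\blacksquare$

\begin{proposition}[One error inequality]\label{prop}
Let Assumptions \ref{a1}--\ref{a3} and \eqref{param} hold, and put $r=\sigma^{\min\{T,D,B\}-1/2}<1$. There are numbers
\[E_k\ge\|\hat\Psi_k-\Psi(x_k)\|+\|y_k-y^*(x_k)\|\]
such that
\begin{equation}\label{track}
E_k\le r\,(E_{k-1}+C\delta_k),\qquad k\ge1.
\end{equation}
The constant $C>0$ does not depend on $T,D,B$, the steps $\beta_k$, or the initial values.
\end{proposition}
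\par\textit{Proof:} Given in Appendix C.\hfill$\blacksquare$

\subsection{Convergence Analysis}
\subsubsection{Diminishing Step-size}
The main theorem uses the following hypothesis.

\begin{assumption}\label{a4}
The set $\Omega$ is compact, $\|\nabla_{x^j}\theta^j\|\le\ell_{\theta,0}$ on $\Omega\times\mathbb R^p$ for all $j$, and $\Psi$ is strictly monotone.
\end{assumption}

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{param} hold, and let
\[\beta_k\ge0,\qquad\beta_k\to0,\qquad\sum_k\beta_k=\infty.\]
Then the game has a unique SE $(\xd,y^\diamond)$, and the iterates $(x_k,y_k)$ of Algorithm \ref{alg} converge to it from every initialization.
\end{theorem}
\par\textit{Proof:} Given in Appendix D.\hfill$\blacksquare$

\begin{remark}\label{rem:compare}
Assumptions \ref{a1}--\ref{a4} follow from Assumptions 1--4 of \cite{CY}, of which the third is the standing hypothesis on the network. Our gradient bounds express the Lipschitz condition imposed there on $\theta^j$. (If $\Omega_j$ has empty interior, take gradients in $x^j$ along its affine hull; this changes neither $x_k$ nor $y_k$.) We omit the global Lipschitz condition placed there on $s^i$ itself, which no strongly convex function satisfies. We need no continuity of $\theta^j$ in the other leaders' decisions. All choices of $\alpha$, $\xi^j_h$, $\beta_k$ and loop lengths allowed in \cite[Theorem 1]{CY} are allowed here.

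One constant has to be corrected. The condition on $\gamma$ is printed in \cite{CY} as
\begin{equation}\label{printed}
\frac1\mu-\frac1{\mu\sqrt{mp_M}}<\gamma\le\frac1{\ell_{s,2}},\qquad p_M=\max_h\sum_{i\in\mathcal P_h}p_i.
\end{equation}
The proof of \cite[Lemma 5]{CY} uses $\ell_{s,2}$ as an upper bound on the eigenvalues of $H_h$, a role that belongs to $\ell_{s,1}$. With any valid eigenvalue bound in that place, \eqref{printed} implies $0<\gamma\le1/L$, and Theorem \ref{thm1} applies. Without this correction convergence can fail, as Section \ref{sec:example} shows.
\end{remark}

\subsubsection{Constant Step-size}
We now replace Assumption \ref{a4} by the following one, which allows $\Omega$ to be unbounded.

\begin{assumption}\label{a5}
The map $\Psi$ is $\ell_\Phi$-Lipschitz on $\Omega$, and $\langle\Psi(x)-\Psi(z),x-z\rangle\ge m_\theta\|x-z\|^2$ on $\Omega$ for some $m_\theta>0$.
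\end{assumption}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} and condition \eqref{param} hold. With $r$ and $C$ from Proposition \ref{prop}, let $\beta_k=\beta$, where
\begin{equation}\label{const}
0<\beta<\frac{2m_\theta}{(\ell_\Phi+\Gamma)^2},\qquad\Gamma=\frac{rC}{1-r}.
\end{equation}
Then the game has a unique SE, and $(x_k,y_k)$ converges to it at a linear rate.
\end{theorem}
\par\textit{Proof:} Given in Appendix E.\hfill$\blacksquare$

\begin{remark}
For unconstrained leaders and long inner loops, \cite[Theorem 2]{CY} gives the threshold $\min\{\beta_s,2m_\theta/\ell_\Phi^2\}$, where $\beta_s$ is a root of a $4\times4$ determinant. We do not claim that \eqref{const} contains that range for given $T,D,B$. Our range is nonempty for all loop lengths, and its endpoint tends geometrically to $2m_\theta/\ell_\Phi^2$ as $\min\{T,D,B\}$ grows.
\end{remark}

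\section{An Example}\label{sec:example}
We show that \eqref{printed}, read literally, does not ensure convergence. Take $m=N=1$, $\Omega=[-1,1]$, $y=(u,v)\in\mathbb R^2$, and
\[s(y,x)=2(u-x)^2+\tfrac12v^2,\qquad\theta(x,y)=\tfrac12x^2+u.\]
Assumptions \ref{a1}--\ref{a4} hold with $\mu=1$ and $L=4$. We have $\Psi(x)=x+1$ and $\xd=-1$. The Hessian of $s$ is constant, so $\ell_{s,2}=1$ is admissible, and $\gamma=3/4$ satisfies \eqref{printed}.

Start all variables at zero. Take $\xi^1_1=1/2$, any $T,B\ge1$, and any even $D\ge2$. Update Q2 acts on the first entry $z$ of $Z$ by $z+1\leftarrow-2(z+1)$, so $z_k=2^{D(k+1)}-1\ge3$. Update Q3 reads $\hat z\leftarrow(\hat z+z_k)/2$, so $\hat z_k\ge3/2$. Thus $\hat\Psi_k=x_k-\hat z_k<0$, and $x_k\ge0$ for all $k$. The iterates do not approach $\xd$, however long the loops are.

\section{Conclusion}\label{sec:concl}
For smooth games with strongly convex unconstrained followers and a connected network, the three inner loops of Algorithm \ref{alg} enter the convergence analysis only through Proposition \ref{prop}. On a compact set, vanishing steps make the estimation error vanish. Strict monotonicity and an infinite sum of steps then force convergence, whatever the loop lengths. The barrier extension of \cite{CY} to constrained followers is not treated here.

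\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:minty}}
Let $z\in\Omega$, $z\ne\xd$, and $z_t=\xd+t(z-\xd)$. Strict monotonicity and \eqref{minty} give
\[\langle\Psi(z),z-\xd\rangle>\langle\Psi(z_t),z-\xd\rangle\ge0,\qquad0<t<1.\]
This proves strictness. If $z$ differs from $\xd$ only in block $j$, the middle term is the derivative of $t\mapsto\Phi^j(z_t)$. Hence $\Phi^j(z)\ge\Phi^j(\xd)$, and $(\xd,y^*(\xd))$ is an SE. Conversely, if $(z,y^*(z))$ is an SE, the leaders' first-order conditions add up to $\langle\Psi(z),\xd-z\rangle\ge0$. By strictness, $z=\xd$.\hfill$\blacksquare$

\subsection*{B. Proof of Lemma \ref{lem:inner}}
An iteration of Q1 multiplies $y^i-y^{i,*}(x_k)$ by $I-\alpha\bar H$, where $\bar H$ is the mean of $\nabla^2_{y^i}s^i(\cdot,x_k)$ over the segment between the two points. An iteration of Q2 multiplies $Z_h-J_hH_h^{-1}$ on the right by $I-\gamma H_h$. Both $\bar H$ and $H_h$ are symmetric with eigenvalues in $[\mu,L]$. By \eqref{param}, both factors have spectral norm uniformly below one.

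An iteration of Q3 multiplies $\col((\hat Z^j_h-Z_{h,k})_j)$ by $\tilde W^h\otimes I$, where
\[\tilde W^h=W-\diag\big((\xi^j_hw^{jh})_{j\in\mathcal I_L}\big).\]
This matrix is symmetric and nonnegative. Its row sums are at most one, and the sum of row $h$ is less than one. Suppose that $\tilde W^hv=\lambda v$ with $|\lambda|\ge1$ and $\max_j|v_j|=1$. Whenever $|v_j|=1$, we have $1\le\sum_g[\tilde W^h]_{jg}|v_g|\le1$. So row $j$ sums to one, and $|v_g|=1$ at every neighbor $g$ of $j$. By connectivity this spreads to row $h$, a contradiction. Hence each $\tilde W^h$ has spectral norm below one. Take any $\sigma\in(0,1)$ that bounds all these spectral norms.\hfill$\blacksquare$

\subsection*{C. Proof of Proposition \ref{prop}}
Measure each variable against its exact value at $x_k$:
\[a_k=\|y_k-y^*(x_k)\|,\qquad b_k=\|Z_k-Z^*(x_k)\|,\qquad c_k=\|\hat Z_k-\one\otimes Z^*(x_k)\|.\]
By \eqref{regular}, the maps $y^*$, $S$, $Z^*$ and $\one\otimes Z^*$ have a common Lipschitz constant $K\ge\sqrt m$. Put $\rho=\sigma^{\min\{T,D,B\}}$. The triangle inequality shows that, for any point $w$,
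\[\|u'-v\|\le\rho\|u-v\|\quad\Longrightarrow\quad\|u'-w\|\le\rho\|u-w\|+2\|v-w\|.\]
Apply this to each loop, where $u$ is its input, $u'$ its output, $v$ its target in Lemma \ref{lem:inner}, and $w$ the exact value at $x_k$. We get
\begin{equation}\label{three}
\begin{aligned}
a_k&\le\rho(a_{k-1}+K\delta_k),\\
b_k&\le\rho(b_{k-1}+K\delta_k)+2Ka_k,\\
c_k&\le\rho(c_{k-1}+K\delta_k)+2Kb_k.
\end{aligned}
\end{equation}
Let $\eta=(1-\sqrt\sigma)/(2K)$ and $V_k=a_k+\eta b_k+\eta^2c_k$. Adding the three lines with weights $1,\eta,\eta^2$ gives
\[V_k\le\rho(V_{k-1}+3K\delta_k)+(1-\sqrt\sigma)V_k,\]
that is, $V_k\le r(V_{k-1}+3K\delta_k)$.

To pass from $\hat\Psi^j_k$ to \eqref{hyper}, first replace $\hat Z^j_k$ by $Z^*(x_k)$, and then replace $y_k$ by $y^*(x_k)$. Assumption \ref{a2} yields
\[\|\hat\Psi^j_k-\Psi^j(x_k)\|\le\ell_{\theta,0}\,\|\mathcal R^j(\hat Z^j_k-Z^*(x_k))\|+\ell_{\theta,1}\big(1+\|\mathcal R^j(Z^*(x_k))\|\big)a_k.\]
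Since $\mathcal R^j$ is linear and $Z^*$ is bounded, $\|\hat\Psi_k-\Psi(x_k)\|+a_k\le K'V_k$ for a constant $K'>0$ that depends only on the game and on $\eta$. Take $E_k=K'V_k$ and $C=3KK'$.\hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{thm1}}
\emph{1) The error vanishes.} Let $R$ be the diameter of $\Omega$. Since $\delta_k\le R$, inequality \eqref{track} shows that $E_k$ is bounded. The map $\Psi$ is bounded by \eqref{hyper} and \eqref{regular}, so $\hat\Psi_k$ is bounded too. Therefore $\delta_{k+1}\le\beta_k\|\hat\Psi_k\|\to0$. Now \eqref{track} gives $\limsup E_k\le r\limsup E_k$, so $E_k\to0$.

As $\Pi_\Omega$ is nonexpansive, it follows that for every $z\in\Omega$,
\begin{equation}\label{descent}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\beta_k\langle\Psi(x_k),x_k-z\rangle+\beta_k\omega_k,
\end{equation}
where $\omega_k=2RE_k+\beta_k\|\hat\Psi_k\|^2\to0$.

\medskip
\emph{2) The equilibrium exists.} By monotonicity, \eqref{descent} remains true with $\Psi(z)$ in place of $\Psi(x_k)$. Sum over $k\le n$, and put $\bar x_n=\sum_{k\le n}\beta_kx_k/\sum_{k\le n}\beta_k\in\Omega$ for large $n$. Then
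\[2\langle\Psi(z),\bar x_n-z\rangle\le\frac{R^2+\sum_{k\le n}\beta_k\omega_k}{\sum_{k\le n}\beta_k}\longrightarrow0.\]
So any cluster point $\xd$ of $(\bar x_n)$ satisfies \eqref{minty}. By Lemma \ref{lem:minty}, $(\xd,y^*(\xd))$ is the unique SE.

\medskip
\emph{3) It attracts uniformly.} Fix $\varepsilon>0$. There is $\nu>0$ such that
\begin{equation}\label{gap}
\langle\Psi(x),x-\xd\rangle\ge\nu\qquad\text{whenever }x\in\Omega,\ \|x-\xd\|\ge\varepsilon.
\end{equation}
Otherwise, by compactness, the left side tends to zero along some sequence $u_n\to u\ne\xd$ in $\Omega$. Let $z=(u+\xd)/2$, so that $u_n-\xd=2(u_n-z)+o(1)$. Since $\Psi$ is bounded and monotone,
\[\langle\Psi(u_n),u_n-\xd\rangle\ge2\langle\Psi(z),u_n-z\rangle+o(1)\longrightarrow\langle\Psi(z),z-\xd\rangle.\]
This limit is positive by Lemma \ref{lem:minty}, a contradiction.

\medskip
\emph{4) The iterates are trapped.} Put $d_k=\|x_k-\xd\|$. Choose $k_0$ such that $\omega_k\le\nu$ and $\delta_{k+1}\le\varepsilon$ for all $k\ge k_0$. For these $k$, by \eqref{descent}, \eqref{gap} and the triangle inequality,
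\[d_k\ge\varepsilon\ \Longrightarrow\ d_{k+1}^2\le d_k^2-\nu\beta_k,\qquad\qquad d_k<\varepsilon\ \Longrightarrow\ d_{k+1}<2\varepsilon.\]
Because $\sum_k\beta_k=\infty$, some $k\ge k_0$ has $d_k<\varepsilon$. From then on, the two implications keep $d_k$ below $2\varepsilon$. As $\varepsilon$ was arbitrary, $x_k\to\xd$. Finally, $\|y_k-y^*(\xd)\|\le E_k+Kd_k\to0$.\hfill$\blacksquare$

\subsection*{E. Proof of Theorem \ref{thm2}}
The map $x\mapsto\Pi_\Omega(x-\beta\Psi(x))$ is a contraction of $\Omega$, with factor $(1-2\beta m_\theta+\beta^2\ell_\Phi^2)^{1/2}$. Its fixed point $\xd$ satisfies $\langle\Psi(\xd),z-\xd\rangle\ge0$ on $\Omega$. Hence $\langle\Psi(z),z-\xd\rangle\ge m_\theta\|z-\xd\|^2$, and $\xd$ gives the unique SE by Lemma \ref{lem:minty}.

Put $d_k=\|x_k-\xd\|$. The projection inequality and $\|\hat\Psi_k-\Psi(x_{k+1})\|\le E_k+\ell_\Phi\delta_{k+1}$ give
\begin{align*}
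d_{k+1}^2&\le d_k^2-\delta_{k+1}^2-2\beta\langle\hat\Psi_k,x_{k+1}-\xd\rangle\\
&\le d_k^2-\delta_{k+1}^2-2\beta m_\theta d_{k+1}^2+2\beta(E_k+\ell_\Phi\delta_{k+1})d_{k+1}.
\end{align*}
By \eqref{const}, we can choose $G>\Gamma$ with $\tau=2\beta m_\theta-\beta^2(\ell_\Phi+G)^2>0$. Set $e_k=E_k/G$ and $\zeta=G/(\ell_\Phi+G)$. By Young's inequality, the last term above is at most
\[\beta^2(\ell_\Phi+G)^2d_{k+1}^2+\big(\zeta e_k+(1-\zeta)\delta_{k+1}\big)^2.\]
Convexity of the square then yields
\begin{equation}\label{outer}
(1+\tau)d_{k+1}^2\le d_k^2+\zeta(e_k^2-\delta_{k+1}^2).
\end{equation}

Inequality \eqref{track} reads $e_{k+1}\le re_k+(1-r)(\Gamma/G)\delta_{k+1}$. By the Cauchy--Schwarz inequality,
\[e_{k+1}^2\le\lambda\big(re_k^2+(1-r)\delta_{k+1}^2\big),\qquad\lambda=r+(1-r)\Gamma^2/G^2<1.\]
Multiply this by $\zeta/(\lambda(1-r))$ and add it to \eqref{outer}. The terms in $\delta_{k+1}$ cancel, leaving
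\[(1+\tau)d_{k+1}^2+\frac1\lambda\cdot\frac{\zeta e_{k+1}^2}{1-r}\le d_k^2+\frac{\zeta e_k^2}{1-r}.\]
Thus $d_k^2+\zeta e_k^2/(1-r)$ is multiplied at each step by at most $\max\{(1+\tau)^{-1},\lambda\}<1$. Since $\|y_k-y^*(\xd)\|\le E_k+Kd_k$, both $x_k$ and $y_k$ converge linearly.\hfill$\blacksquare$

\end{document}
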